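# Optimal measurement libraries for derandomized classical shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

Derandomized classical shadows estimate a known set of Pauli strings by selecting each measurement from a library fixed in advance. On $n$ qubits, $2^n+1$ mutually unbiased bases already reproduce the Clifford shadow channel, while the library of all stabilizer bases has $2^{n^2/2+O(n)}$ members. We determine what is lost between these two sizes. For $N\ge 2^n+1$, the best library of $N$ single-copy measurements needs

$$\Theta\left(1+2^{\,n-\sqrt{2\log_2(N/2^n)}}\right)$$

times as many copies as the best Clifford grouping, in the worst case over Pauli sets. The lower bound allows arbitrary POVMs, adaptive selection and arbitrary estimators. An explicit stabilizer library attains it. We also determine the loss, up to a constant factor, when the number of strings is bounded.

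When one stabilizer library is used on every block of $k\ge2$ qubits, the worst-case loss relative to all block Clifford measurements multiplies across blocks. It is $\Theta(3^{n/2})$ for two-qubit mutually unbiased bases, and $\Omega(2^{n/k})$ as soon as one stabilizer basis is omitted. Applications include lower bounds for energy estimation and for measurement circuits over a finite gate set.

## 1 Introduction

Many quantum algorithms end with the estimation of a list of Pauli expectation values. Classical shadows [1] perform this task with measurements chosen independently of the list. With random Clifford measurements, each $n$-qubit Pauli string costs $O(2^n)$ copies at constant accuracy. Knowing the list can reduce this cost greatly. For example, all strings in a commuting family can be read from one Clifford circuit.

Derandomization [2] uses such knowledge by searching a collection of candidate measurements, which we call a *library*. Cho and Kim [3] extended the method to blocks of $k$ qubits and identified two libraries for a block. The first consists of $2^k+1$ mutually unbiased bases (MUBs) and has the same shadow channel as the Clifford group [3, Fact 1]. The second contains all $\prod_{i=1}^k(2^i+1)$ stabilizer bases and also has the same shadow norms [3, Fact 2]. Their derandomization guarantee is identical for the two libraries, because it compares the output with random sampling. They suggest that an intermediate library could be preferable in practice.

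This leaves a quantitative question. How much of the benefit of knowing the observables can a library of a given size retain, and which library retains the most?

### 1.1 Contributions and scope

We answer this question up to an absolute constant, for every library size $N\ge2^n+1$ and every bound on the number of Pauli strings (Theorem 1). On the hardest commuting sets, a library with $2^{n+b}$ members improves on random Clifford shadows by a factor of at most $O(2^{\sqrt{2b}})$. In particular, no library of size $O(2^n)$ gains more than a constant factor on them. For Pauli sets of unrestricted size, an optimal library combines MUBs on most qubits with all stabilizer bases on the others.

For stabilizer libraries on blocks, we prove an exact product rule for the loss (Theorem 2). We also show that the combined library has the optimal leading constant when both of its parts are large. Finally, we derive a lower bound for a single Hamiltonian and a tradeoff between copies and gates.

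All results concern single-copy measurements and finite libraries chosen before the observables. The hard instances contain high-weight strings, so they do not contradict the gains observed in Ref. [3] for a particular local model. Our upper bounds convert any grouping into commuting families into a schedule for the smaller library. They are not guarantees for a particular greedy search rule.

### 1.2 Related work

The closest works are Ref. [3] and the observable-dependent sampling of MUBs in Ref. [4]. Derandomization over bounded-depth circuits was developed in Ref. [5]. Pauli grouping under gate restrictions and under blockwise commutativity was studied in Refs. [6, 7].

When all Clifford circuits are available, the cost of grouping is a fractional chromatic number [8]. Chen, Gong and Ye [9] characterized the cost of a given Pauli set under unrestricted single-copy measurements. Xu et al. [10] computed optimal strategies in several cases, including measurements of bounded range. Refs. [11, 12] study small numbers of measurement settings for shadow estimation and for multiple observables. Our question asks for one finite library that competes with the best grouping of every Pauli set. We know of no earlier determination of this tradeoff.

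Several tools are standard. Proposition 1 is a two-point testing bound, and its information quantity is a library-restricted version of the one in Ref. [9]. The weights that enter it are diagonal entries of the measurement information channel used in Ref. [13]. Intersections of random stabilizer groups appear in the moment calculations of Ref. [14]. We also use Lindsey's lemma, as in two-source extraction [15], and the deletion method [16]. The main technical step is a tail bound for the intersection of a random stabilizer group with an arbitrary Pauli set (Lemma 2).

## 2 Measurement libraries

Let $D=2^n$, and let $\mathcal P_n$ be the Pauli strings modulo phases. A *Pauli set* is a nonempty subset of $\mathcal P_n\setminus\{I\}$. We identify a stabilizer basis with the maximal commuting subgroup that it diagonalizes. The set of these subgroups is $\mathcal L_n$, and

$$\ell_n:=|\mathcal L_n|=\prod_{i=1}^n(2^i+1)\le 2.4\cdot2^{n(n+1)/2}. \tag{1}$$

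Logarithms written $\log$ have base 2. The letter $C$ denotes absolute constants.

A library $\mathbb B$ is a finite set of POVMs on one copy of the state, each with finitely many outcomes. A protocol for a Pauli set $S$ measures $T$ copies of $\rho$, each with a member of $\mathbb B$. Every choice may depend on $S$, on earlier outcomes and on random bits. For every $\rho$ and each $P\in S$, the estimate of $\operatorname{Tr}(\rho P)$ must be within $\epsilon$ with probability at least $1-\delta$. Let $T_{\mathbb B}(S)$ be the least such $T$. Throughout,

$$0<\epsilon\le\tfrac16,\qquad 0<\delta\le\tfrac18,\qquad \tau:=\epsilon^{-2}\ln(1/\delta).$$

For a POVM $B=\{E_z\}$ and a Hermitian operator $V$, define

$$w_B(V)=\sum_z\frac{\operatorname{Tr}(E_zV)^2}{D\operatorname{Tr}E_z}. \tag{2}$$

If $B$ is a stabilizer basis, then $w_B(P)=\mathbf 1\{P\in B\}$. For a stabilizer library $\mathbb B\subseteq\mathcal L_n$, define the covering cost

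$$\chi_{\mathbb B}(S)=\min\Big\{\sum_{B\in\mathbb B}y_B:\ y_B\ge0,\ \sum_{B\ni P}y_B\ge1\text{ for all }P\in S\Big\}. \tag{3}$$

We write $\chi(S)=\chi_{\mathcal L_n}(S)$ for the cost of the best Clifford grouping. Every commuting set has $\chi(S)=1$.

**Proposition 1.** For every library and every probability distribution $\pi$ on $S$,

$$T_{\mathbb B}(S)\ge\frac{\tau}{27\max_{B\in\mathbb B}\sum_P\pi(P)w_B(P)}. \tag{4}$$

For a stabilizer library, $\tau\chi_{\mathbb B}(S)/27\le T_{\mathbb B}(S)\le\lceil4\tau\chi_{\mathbb B}(S)\rceil$ (Appendix B.1).

The *loss* of $\mathbb B$ on $S$ is $T_{\mathbb B}(S)/T_{\mathcal L_n}(S)$. For stabilizer libraries, it equals $\chi_{\mathbb B}(S)/\chi(S)$ up to absolute constants.

## 3 Interpolating libraries

A complete set $\mathrm{MUB}_q$ of stabilizer MUBs has $2^q+1$ members, which partition $\mathcal P_q\setminus\{I\}$ [17]. For $q=0$ we use one trivial basis. For $0\le s\le n$, define

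$$\mathbb B_s=\mathrm{MUB}_{n-s}\otimes\mathcal L_s,\qquad |\mathbb B_s|\le 2^{\,n+2+s(s-1)/2}. \tag{5}$$

The size bound follows from Eq. (1). The endpoints $s=0$ and $s=n$ are the two libraries of Ref. [3].

**Proposition 2.** Every commuting set is covered by at most $2^{n-s}+1$ members of $\mathbb B_s$. Consequently, $\chi_{\mathbb B_s}(S)\le(2^{n-s}+1)\chi(S)$ for every Pauli set $S$ (Appendix B.2).

To find the cover, sort the strings by the MUB that contains their first $n-s$ factors. Within each class, the remaining $s$-qubit strings commute, so one further basis measures them all. No gate connects the two registers.

## 4 Optimal loss

Let $N\ge2^n+1$ and $1\le M\le2^n$ be integers. Set

$$b=\log(N/2^n),\qquad c=\log(2^n/M),$$

and

$$\Phi(n,N,M)=1+\min\left\{2^{\,n-\sqrt{2b}},\ \frac{M}{1+b/(1+c)}\right\}. \tag{6}$$

**Theorem 1.** Among libraries of at most $N$ single-copy POVMs, the least worst-case loss on sets of at most $M$ Pauli strings is $\Theta(\Phi)$. More precisely:

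**(a)** An explicit library of at most $N$ stabilizer bases satisfies $T_{\mathbb B}(S)\le C\Phi\,\chi(S)\tau$ whenever $|S|\le M$. For $M=2^n$, this holds for Pauli sets of any size.

**(b)** For every library of at most $N$ POVMs, some commuting set $S$ with $|S|\le M$ satisfies $T_{\mathbb B}(S)\ge\Phi\tau/C$. For $M=2^n$, this holds with $S=L\setminus\{I\}$ for at least $99\%$ of the groups $L\in\mathcal L_n$.

Part (a) is proved in Appendix B.3 and part (b) in Appendices B.4–B.7.

For $M=2^n$, Eq. (6) gives $\Phi=\Theta(1+2^{n-\sqrt{2b}})$. Random Clifford shadows estimate each string from $O(2^n\tau)$ copies without knowing $S$. Thus the first $n$ bits used to select each measurement give only a constant gain on a typical stabilizer group. The next $b$ bits give a gain of order $2^{\sqrt{2b}}$, until the cost reaches $O(\tau)$.

The obstruction also affects short lists. For $M\le2^{n/2}$,

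$$\Phi=\Theta\left(1+\min\left\{2^{\,n-\sqrt{2b}},\ \frac{Mn}{\log N}\right\}\right). \tag{7}$$

For example, a constant loss on all sets of $n^2$ strings requires $N\ge2^{n^2/2-O(n)}$. The leading exponent in Fact 2 of Ref. [3] is therefore necessary for this purpose, even with non-Clifford measurements.

The lower bound starts from a random stabilizer group and deletes the strings on which some library member performs unusually well. A general POVM can spread small weights over many strings, so a single overperforming POVM may force many deletions. Lemma 2 shows that such events become rare quickly enough to compensate.

## 5 Derandomized block shadows

Let $n=mk$ with $k\ge2$. Suppose each block uses the same library $\mathbb B\subseteq\mathcal L_k$, which has $N$ members and covers $\mathcal P_k$. The natural benchmark is now $\mathcal L_k^{\otimes m}$, the set of all block Clifford measurements. Define

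$$\alpha(\mathbb B)=\max_{L\in\mathcal L_k}\chi_{\mathbb B}(L\setminus\{I\}).$$

**Theorem 2.** The following statements hold (Appendix B.8).

**(a)** The worst-case ratio of covering costs is

$$\max_S\frac{\chi_{\mathbb B^{\otimes m}}(S)}{\chi_{\mathcal L_k^{\otimes m}}(S)}=\alpha(\mathbb B)^m. \tag{8}$$

**(b)** If $\mathbb B\ne\mathcal L_k$, then $\alpha(\mathbb B)>2$. Every complete set of stabilizer MUBs has $\alpha>2^{k-1}$, and $\alpha=3$ when $k=2$.

**(c)** For every integer $1\le s\le k$,

$$\alpha(\mathbb B)\ge2^{k-s}\left(1-N\,2^{\,2-k-s(s+1)/2}\right). \tag{9}$$

**(d)** For every $M\ge1$, there is a set $S$ of at most $M$ strings, all diagonal in one block Clifford basis, with

$$\chi_{\mathbb B^{\otimes m}}(S)\ge\min\left\{\frac{\alpha(\mathbb B)^m}{6},\ \frac{M}{1+m\log N}\right\}.$$

The case $k=2$, which is the block size of the derandomization experiments in Ref. [3], has a simple witness. Five MUBs must omit one of the nine product Pauli bases. Suppose the omitted basis measures $Z$ and $X$, and take

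$$S=\{ZI,IX,ZX\}^{\otimes n/2}.$$

One setting of single-qubit measurements reads all of $S$. Each product of block MUBs reads at most one of its $3^{n/2}$ strings. Hence derandomization over block MUBs can be exponentially worse than single-qubit derandomization.

Equation (9) also fixes the leading constant. The $k$-qubit library $\mathbb B_s$ has $\alpha\le2^{k-s}+1$. Every stabilizer library with at most $R|\mathbb B_s|$ members has

$$\alpha\ge2^{k-s}\left(1-R\,2^{4-s}\right).$$

As $s$ and $k-s$ grow, the loss per block of $\mathbb B_s$ is therefore optimal up to $1+o(1)$. This remains true against stabilizer libraries that are $o(2^s)$ times larger.

## 6 Energy estimation and circuit size

Estimating one linear combination can be easier than estimating all of its terms. At inverse-linear accuracy, the lower bound survives with a polynomial loss.

**Corollary 1.** For every library of at most $N=2^{n+b}\ge2^n+1$ POVMs, there is a Hamiltonian $H$ with $\|H\|_\infty\le1$ that is diagonal in one stabilizer basis and has the following property. For $\epsilon\le1/(12(n+3))$, estimating $\operatorname{Tr}(\rho H)$ with the library requires at least

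$$\frac{2^{\,n-\sqrt{2b}}}{Cn^2}\,\tau$$

copies (Appendix B.9).

The diagonalizing Clifford circuit needs only $O(\tau)$ copies for the same task.

Bounded-size circuits over a finite gate set also form a library.

**Corollary 2.** Fix a finite set of one- and two-qubit gates containing the Hadamard, phase and CNOT gates. Allow each shot to apply at most $G$ gates to the state and to ancillas in $|0\rangle$, followed by computational-basis readout. For large $n$ and $n\log n\le G\le n^2/\log n$, the worst-case sample complexity over commuting Pauli sets is

$$2^{\,n-\Theta(\sqrt{G\log n})}\,\tau.$$

The constants may depend on the gate set (Appendix B.10).

Theorem 1(b) applies in the same way to shallow circuits. There are $2^{O(nd)}$ ancilla-free circuits of depth $d$ over a finite gate set on a fixed graph of bounded degree. Most stabilizer groups therefore cost at least $2^{n-O(\sqrt{nd})}\tau$ copies, however these circuits are selected. For block Clifford measurements on a fixed partition, the corresponding bound is $2^{n-O(\sqrt{nk})}\tau$.

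## 7 Discussion

Libraries with the same shadow channel can differ exponentially once the observables are known. We have determined how the best possible worst-case loss depends on the library size and on the number of observables. Stabilizer libraries attain this loss up to a constant, so general POVMs and adaptive selection do not change the tradeoff.

We have not optimized the constant in Theorem 1(b), and we do not know whether the leading constant in Eq. (9) holds for general POVMs. It also remains open whether shallow local circuits can achieve the gain $2^{\Omega(\sqrt{nd})}$ on every commuting set. Continuously parametrized gates and restricted families of Hamiltonians require further arguments.

## Appendix A: Preliminaries

### A.1 Random stabilizer groups

Identify $\mathcal P_n$ with $\mathbb F_2^{2n}$. The symplectic form $[P,Q]$ is $0$ for commuting strings and $1$ otherwise. If $W$ is spanned by $t$ independent commuting strings, the groups in $\mathcal L_n$ containing $W$ correspond to the maximal commuting subspaces of $W^\perp/W$. For uniformly random $L\in\mathcal L_n$, it follows that

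$$\Pr[W\subseteq L]=\frac{\ell_{n-t}}{\ell_n}=\prod_{i=0}^{t-1}\frac1{2^{n-i}+1}\le2^{-nt+\binom t2}. \tag{A1}$$

### A.2 Standard inequalities

Linear programming duality gives

$$\frac1{\chi_{\mathbb B}(S)}=\min_\pi\max_{B\in\mathbb B}\pi(B), \tag{A2}$$

where $\pi$ ranges over probability distributions on $S$.

A binomial variable $Y$ with mean at most $\mu$ satisfies the Chernoff bound

$$\Pr[Y\ge u]\le(e\mu/u)^u\qquad(u>0). \tag{A3}$$

The Bretagnolle–Huber inequality [18] states that the two error probabilities of a test between laws $\mathsf P$ and $\mathsf Q$ sum to at least $\frac12e^{-\mathrm{KL}(\mathsf P\|\mathsf Q)}$. If both errors are at most $\delta\le1/8$, then

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta. \tag{A4}$$

Finally, the Cauchy–Schwarz inequality and Pauli orthogonality give, for every POVM,

$$w_B(V)\le\frac{\operatorname{Tr}V^2}{D},\qquad \sum_{P\in\mathcal P_n}w_B(P)=\sum_z\frac{\operatorname{Tr}E_z^2}{\operatorname{Tr}E_z}\le D. \tag{A5}$$

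In particular, $0\le w_B(P)\le1$.

## Appendix B: Proofs of key results

### B.1 Proof of Proposition 1

Let $V$ be traceless with $\|V\|_\infty\le1/2$. Measure $I/D$ or $(I+V)/D$ with $B$. The two outcome laws are $q_z$ and $q_z(1+u_z)$, where

$$q_z=\operatorname{Tr}E_z/D,\qquad u_z=\operatorname{Tr}(E_zV)/\operatorname{Tr}E_z.$$

We have $\sum_zq_zu_z=0$, and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. The relative entropy of the first law with respect to the second is therefore at most $w_B(V)$.

Let $\mathsf P_0$ and $\mathsf P_V$ be the laws of the whole transcript, including the random bits. By the chain rule,

$$\mathrm{KL}(\mathsf P_0\|\mathsf P_V)\le\sum_{t=1}^T\mathbb E_0\,w_{B_t}(V). \tag{B1}$$

Take $V=3\epsilon P$ with $P\in S$. Comparing the estimate of $P$ with $3\epsilon/2$ gives a test with both errors at most $\delta$. Equations (A4) and (B1) imply

$$\sum_{t=1}^T\mathbb E_0\,w_{B_t}(P)\ge\tau/27.$$

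The law of $B_t$ under $\mathsf P_0$ does not depend on $P$. Averaging over $\pi$ proves Eq. (4). Together with Eq. (A2), this gives the lower bound for stabilizer libraries.

For the upper bound, write $\lambda=\chi_{\mathbb B}(S)$ and sample bases independently from the normalized optimal cover. A string $P\in S$ is measured with probability $q_P\ge1/\lambda$. Record its outcome divided by $q_P$ when it is measured, and record zero otherwise. This variable is unbiased, has variance at most $\lambda$, and differs from its mean by at most $2\lambda$.

Bernstein's inequality bounds the failure probability of the sample mean by $2e^{-T\epsilon^2/(3\lambda)}$. For $T\ge4\lambda\tau$, this is at most $2\delta^{4/3}\le\delta$. ∎

### B.2 Proof of Proposition 2

Let $\mathbb W\subseteq\mathcal L_{n-s}$ be any family that covers $\mathcal P_{n-s}$. Write each string of a commuting set as $P=P'\otimes P''$, and assign it to a member of $\mathbb W$ containing $P'$. If $P$ and $Q$ are assigned to the same member, then

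$$[P'',Q'']=[P,Q]+[P',Q']=0.$$

The second factors in each class therefore lie in one member of $\mathcal L_s$. Hence $|\mathbb W|$ members of $\mathbb W\otimes\mathcal L_s$ cover the set. Taking $\mathbb W=\mathrm{MUB}_{n-s}$ proves the first claim.

For a general set $S$, take an optimal cover $(y_L)$ by $\mathcal L_n$. Replace each $L$ by an optimal $\mathbb B$-cover of $S\cap L$, scaled by $y_L$. This gives

$$\chi_{\mathbb B}(S)\le\chi(S)\max_{S'\subseteq S\text{ commuting}}\chi_{\mathbb B}(S'), \tag{B2}$$

which proves the second claim. ∎

### B.3 Proof of Theorem 1(a)

By Eq. (B2) and Proposition 1, it suffices to cover every commuting set of at most $M$ strings with $O(\Phi)$ bases. All commuting Pauli sets have fewer than $2^n$ strings, which also gives the statement for $M=2^n$.

*First construction.* Take

$$s=\min\{n,\max\{0,\lfloor\sqrt{2b}\rfloor-1\}\}.$$

If $s=0$, then $|\mathbb B_s|=2^n+1\le N$. Otherwise $b\ge(s+1)^2/2\ge2+s(s-1)/2$, and Eq. (5) gives $|\mathbb B_s|\le N$. By Proposition 2, at most $2+4\cdot2^{n-\sqrt{2b}}$ bases suffice.

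If $\sqrt b>1+c$, then

$$2^{n-\sqrt{2b}}=M2^{c-\sqrt{2b}}\le M2^{-(\sqrt2-1)\sqrt b}\le\frac{CM}{1+b}.$$

In this case the first construction already has cost $O(\Phi)$.

*Second construction.* Suppose $\sqrt b\le1+c$, and set $r=\lfloor b/(8(1+c))\rfloor$. If $r=0$, use $\mathrm{MUB}_n$ and measure the strings separately. The cost is at most $M\le9M/(1+b/(1+c))$.

If $r\ge1$, set $s=\min\{n,\lceil c+\log r\rceil\}$. Since $r\le1+c$, we have $s\le2(1+c)$. For each commuting $r$-tuple in $\mathcal P_s$, choose a stabilizer basis containing it. Tensor these bases with $\mathrm{MUB}_{n-s}$. Because $b\ge8$, the resulting library has size at most

$$2^{n+1}4^{sr}\le2^{n+1+b/2}\le N.$$

Sort a commuting set as in Appendix B.2, and split each class into groups of at most $r$ strings. One library member measures each group. The number of groups is at most

$$M/r+2^{n-s}+1\le2M/r+2=O\left(1+\frac{M}{1+b/(1+c)}\right).$$

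The better of the two constructions has cost $O(\Phi)$. ∎

### B.4 Commuting tuples in a Pauli set

**Lemma 1.** Let $A\subseteq\mathcal P_n$ satisfy $|A|\le2^{n+a}$, and let $t\ge1$ be an integer with $a\ge4t-3$. The number of pairwise commuting tuples in $A^t$ is at most $2\cdot2^{(n+a)t-\binom t2}$.

*Proof.* Expanding the indicators of $[x_i,x_j]=0$ expresses the count as

$$2^{-\binom t2}\sum_\Gamma\sum_{x\in A^t}(-1)^{\sum_{i<j}\Gamma_{ij}[x_i,x_j]}, \tag{B3}$$

where $\Gamma$ ranges over adjacency matrices of graphs on $\{1,\dots,t\}$.

Let $r(\Gamma)$ be the largest $r$ for which there are disjoint vertex sets $J,K$ of size $r$ with $\Gamma_{JK}$ invertible over $\mathbb F_2$. Only the empty graph has $r(\Gamma)=0$.

Fix such $J$ and $K$, and fix all $x_i$ with $i\notin J\cup K$. The sign in Eq. (B3) is then a product of three factors: a sign depending only on $x_J$, a sign depending only on $x_K$, and

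$$(-1)^{\sum_{i\in J,\,j\in K}\Gamma_{ij}[x_i,x_j]}.$$

The exponent is a nondegenerate bilinear form on two copies of $\mathbb F_2^{2nr}$. Its sign matrix is a Hadamard matrix with operator norm $2^{nr}$. Hence the sum over $x_J,x_K\in A^r$ has absolute value at most $2^{nr}|A|^r$. Restoring the other variables bounds the inner sum in Eq. (B3) by

$$2^{nr}|A|^{t-r}\le2^{(n+a)t-ar}.$$

We next count the graphs with $r(\Gamma)=r$. For distinct $u,v\notin J\cup K$, maximality makes $\Gamma_{J\cup\{u\},K\cup\{v\}}$ singular. Its Schur complement vanishes, so

$$\Gamma_{uv}=\Gamma_{uK}\Gamma_{JK}^{-1}\Gamma_{Jv}.$$

The graph is thus determined by $J$, $K$ and the edges touching $J\cup K$. There are at most $t^{2r}2^{2r(t-1)}\le16^{r(t-1)}$ possibilities. The lemma follows from

$$\sum_{r\ge0}\left(16^{t-1}2^{-a}\right)^r\le2. \qquad ∎$$

### B.5 Intersections with a random stabilizer group

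**Lemma 2.** Let $A\subseteq\mathcal P_n\setminus\{I\}$ satisfy $|A|\le2^{n+a}$ for a real $a\ge0$. Let $X=|L\cap A|$ for uniformly random $L\in\mathcal L_n$. Then $\mathbb EX\le2^a$. For integers $j\ge1$ and $s\ge8$,

$$\mathbb E\left[X\mathbf 1\{X\ge2^{a+j}\}\right]\le2^{\,2+a-j(j-1)/2}, \tag{B4}$$

$$\mathbb E\left[X\mathbf 1\{X\ge2^{a+s}\}\right]\le2^{\,13-a-s(s-9)/2}. \tag{B5}$$

The decay in $a$ in Eq. (B5) will allow us to sum over all weight scales of a POVM.

*Proof.* The mean bound is Eq. (A1) with $t=1$. Let $Z_t$ count the ordered linearly independent $t$-tuples in $L\cap A$. If $X\ge2^t$, then

$$Z_t\ge\prod_{i=0}^{t-1}(X-2^i)\ge X^t\prod_{i\ge1}(1-2^{-i})\ge X^t/4.$$

Thus, for $x\ge2^t$,

$$\mathbb E[X\mathbf 1\{X\ge x\}]\le4x^{1-t}\,\mathbb EZ_t. \tag{B6}$$

Equation (A1) gives $\mathbb EZ_t\le2^{at+\binom t2}$. Taking $t=j$ and $x=2^{a+j}$ proves Eq. (B4).

If $a\le2s+5$, then

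$$2+a-s(s-1)/2\le12-a-s(s-9)/2,$$

so Eq. (B5) follows from Eq. (B4).

If $a>2s+5$, take $t=\lfloor(a+3)/4\rfloor$. Only commuting tuples can lie in $L$. Lemma 1 and Eq. (A1) therefore give $\mathbb EZ_t\le2\cdot2^{at}$. Since $t-1\ge(a-5)/4$, Eq. (B6) with $x=2^{a+s}$ bounds the left side of Eq. (B5) by

$$2^{3+a-s(t-1)}\le2^{\,3-a-[s(a-5)/4-2a]}.$$

For $s\ge8$, the bracket is nondecreasing in $a$. At $a=2s+5$ it equals $s(s-8)/2-10$. This proves Eq. (B5). ∎

### B.6 Subsampling the group

**Lemma 3.** In the setting of Lemma 2, form $S_0$ by keeping each nonidentity string of $L$ independently with probability $p=2^{-c}$, where $c\ge0$. Let $s\ge8$ be an integer, and set

$$h=\max\{c,s\},\qquad g=\max\{24\cdot2^{h-c},\ 2s^2/h\}. \tag{B7}$$

Then $Y=|S_0\cap A|$ satisfies

$$\mathbb E[Y\mathbf 1\{Y>g2^a\}]\le p\,2^{\,14-a-s(s-9)/2}.$$

*Proof.* Given $L$, the variable $Y$ is binomial with parameters $X$ and $p$. Conditioning on one string being kept, and using $g2^a\ge2$, gives

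$$\mathbb E[Y\mathbf 1\{Y>g2^a\}\mid L]\le pX\Pr[\operatorname{Bin}(X,p)\ge g2^a/2]. \tag{B8}$$

By Eq. (B5), the event $X\ge2^{a+s}$ contributes at most $p\,2^{13-a-s(s-9)/2}$.

Split the remaining values into $R_0=\{X<2^{a+1}\}$ and $R_j=\{2^{a+j}\le X<2^{a+j+1}\}$ for $1\le j<s$. On $R_j$,

$$\frac{eXp}{g2^a/2}\le\frac{4e\,2^{j-c}}{g}\le2^{-(h-j+1)}.$$

By Eq. (A3), the probability in Eq. (B8) is then at most

$$2^{-(h-j+1)g2^a/2}\le2^{-s(s-j)-2a}.$$

Here we used $(h-j)g/2\ge s^2(1-j/h)\ge s(s-j)$ and $g2^a/2\ge2a$.

Lemma 2 gives $\mathbb E[X\mathbf 1_{R_j}]\le2^{2+a-j(j-1)/2}$ for all $0\le j<s$. Moreover,

$$\frac{j(j-1)}2+s(s-j)=\frac{s(s-1)}2+\frac{(s-j)(s-j+1)}2.$$

The events $R_j$ therefore contribute at most $p\,2^{2-a-s(s-1)/2}$ in total. Adding the two contributions proves the lemma. ∎

### B.7 Proof of Theorem 1(b)

Take $p=M/2^n=2^{-c}$ and $s=\lceil\sqrt{2b}\rceil+13$. Define $h$, $g$ and $S_0$ as in Lemma 3. For $B\in\mathbb B$ and integers $i\ge0$, set

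$$A_{B,i}=\{P\ne I:\ 2^{-i-1}<w_B(P)\le2^{-i}\},\qquad 2^{a_{B,i}}=\max\{|A_{B,i}|/2^n,\ 2^{i/2}\}.$$

By Eq. (A5), these sets contain every nonidentity string of positive weight, and

$$\sum_i2^{a_{B,i}-i}\le2+\sum_i2^{-i/2}<6,\qquad \sum_i2^{-a_{B,i}}<4. \tag{B9}$$

Call $(B,i)$ *overloaded* if $|S_0\cap A_{B,i}|>g2^{a_{B,i}}$. Obtain $S$ from $S_0$ by deleting $S_0\cap A_{B,i}$ for every overloaded pair. Equation (B9) gives

$$\sum_{P\in S}w_B(P)\le6g\qquad\text{for every }B\in\mathbb B. \tag{B10}$$

Our choice of $s$ ensures $s(s-9)\ge2b+52$. By Lemma 3 and Eq. (B9), the expected number of deleted strings is at most

$$4Np\,2^{14-s(s-9)/2}\le2^{-10}M.$$

Also, $\mathbb E|S_0|=p(2^n-1)\ge M/2$. Some realization therefore has $|S|\ge M/4$. If $|S|>M$, discard strings until $|S|=M$, which preserves Eq. (B10).

The set $S$ is commuting. Equation (4) with the uniform distribution on $S$ yields

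$$T_{\mathbb B}(S)\ge\frac{M\tau}{648\,g}. \tag{B11}$$

Since $s\le\sqrt{2b}+14$ and $h\ge(1+c)/2$, Eq. (B7) implies

$$g\le C\left(1+\frac b{1+c}+2^{\sqrt{2b}-c}\right). \tag{B12}$$

Thus $M/g\ge(\Phi-1)/C$. Equation (4) also gives $T_{\mathbb B}(S)\ge\tau/27$, because $w_B(P)\le1$. Together these bounds prove $T_{\mathbb B}(S)\ge\Phi\tau/C$.

For $M=2^n$, we have $S_0=L\setminus\{I\}$. By Markov's inequality, more than $2^n/4$ strings are deleted with probability at most $2^{-8}$. For every other $L$, the remaining set has $|S|\ge2^n/4$, and $T_{\mathbb B}(L\setminus\{I\})\ge T_{\mathbb B}(S)$. This proves the last assertion. ∎

### B.8 Proof of Theorem 2

**(a)** For a block basis $L_1\otimes\cdots\otimes L_m$, take an optimal $\mathbb B$-cover of each $L_i\setminus\{I\}$. Each cover has total weight at least one, so it covers the identity as well. Their product covers the whole block basis and has weight at most $\alpha^m$. The replacement argument used for Eq. (B2) proves the upper bound in Eq. (8).

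For the lower bound, choose $L$ attaining $\alpha$. By Eq. (A2), some distribution $\pi$ on $L\setminus\{I\}$ has $\pi(B)\le1/\alpha$ for all $B\in\mathbb B$. Then $\pi^{\otimes m}$ gives mass at most $\alpha^{-m}$ to each member of $\mathbb B^{\otimes m}$. The set $(L\setminus\{I\})^{\otimes m}$ therefore costs at least $\alpha^m$, although one block basis covers it.

**(b)** If $L\notin\mathbb B$, each library member contains at most $2^{k-1}-1$ nonidentity strings of $L$. Hence

$$\alpha\ge\frac{2^k-1}{2^{k-1}-1}>2.$$

For $k=2$ this gives $\alpha=3$, since $L$ has only three nonidentity strings.

For a complete set of MUBs, the cost of $L\setminus\{I\}$ is the number of members that meet $L$ nontrivially. The groups meeting a fixed member trivially are parametrized by the $2^{k(k+1)/2}$ symmetric binary matrices. For $k\ge3$, their fraction is at most $64/135<1/2$. The average cost over $L$ thus exceeds $(2^k+1)/2$.

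**(c)** The case $s=k$ follows from $\alpha\ge1$, so assume $s<k$. Fix $B\in\mathbb B$ and $P\in B\setminus\{I\}$. The number of $(s+1)$-dimensional subspaces of $B$ containing $P$ is a Gaussian binomial coefficient, and is at most $4\cdot2^{s(k-1-s)}$. By Eq. (A1),

$$\Pr[P\in L,\ \dim(L\cap B)>s]\le2^{\,2-k-s(s+1)/2}.$$

Sum this bound over the $N(2^k-1)$ pairs $(B,P)$. Some $L$ then contains at least

$$(2^k-1)\left(1-N2^{\,2-k-s(s+1)/2}\right)$$

nonidentity strings that lie in no $B$ with $\dim(L\cap B)>s$. Each library member contains at most $2^s-1$ of these strings. Since $(2^k-1)/(2^s-1)\ge2^{k-s}$, Eq. (9) follows.

**(d)** Draw $M$ independent strings from the distribution $\pi^{\otimes m}$ in part (a). Set

$$u=\max\{6M\alpha^{-m},\ 1+m\log N\}.$$

By Eq. (A3), a fixed member of $\mathbb B^{\otimes m}$ contains at least $u$ draws with probability at most $2^{-u}$. There are $N^m$ members, so with positive probability each contains fewer than $u$ draws. Using the empirical distribution of these draws in Eq. (A2) gives a covering cost of at least $M/u$. ∎

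### B.9 Proof of Corollary 1

Take the commuting set $S$ from Appendix B.7 with $M=2^n$. Then $|S|\ge2^n/4$, and Eq. (B10) holds with $g=O(2^{\sqrt{2b}})$. For independent uniform signs $\sigma_P$, set

$$H=\frac1{\sqrt{\kappa|S|}}\sum_{P\in S}\sigma_PP,\qquad \kappa=2(n+3).$$

In a common eigenbasis of $S$, each eigenvalue of $H$ is a normalized sum of independent signs. Hoeffding's inequality gives

$$\Pr[\|H\|_\infty>1]\le2^{n+1}e^{-\kappa/2}<1/4.$$

Write $w_B(\sum_P\sigma_PP)=\sigma^{\mathsf T}F_B\sigma$, where $F_B$ is the matrix of the quadratic form in Eq. (2) on the strings of $S$. Equations (A5) and (B10) give $0\preceq F_B\preceq I$ and $\operatorname{Tr}F_B\le6g$. For a standard Gaussian vector $\xi$,

$$\mathbb E_\sigma e^{\sigma^{\mathsf T}F_B\sigma/4}=\mathbb E_\xi\mathbb E_\sigma e^{\xi^{\mathsf T}F_B^{1/2}\sigma/\sqrt2}\le\mathbb E_\xi e^{\xi^{\mathsf T}F_B\xi/4}=\det(I-F_B/2)^{-1/2}\le e^{3g}.$$

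By Markov's inequality and a union bound, with probability at least $3/4$,

$$\sigma^{\mathsf T}F_B\sigma\le12g+4\ln(4N)\qquad\text{for all }B\in\mathbb B.$$

Fix signs for which this holds and $\|H\|_\infty\le1$.

Take $V=3\epsilon\kappa H$. The assumption on $\epsilon$ gives $\|V\|_\infty\le1/2$. The energies of $I/D$ and $(I+V)/D$ are $0$ and $3\epsilon$. Equations (A4) and (B1) imply

$$T\ge\frac{\tau|S|}{27\kappa\,(12g+4\ln(4N))}.$$

The claim follows from $\ln(4N)=O(n+b)=O(n2^{\sqrt{2b}})$. ∎

### B.10 Proof of Corollary 2

A circuit with at most $G$ gates touches at most $2G$ ancillas. Since $G\le n^2$, the allowed circuits define $2^{O(G\log n)}$ POVMs. Theorem 1(b) with $M=2^n$ gives the lower bound.

For the upper bound, we use the fact that every $q$-qubit Clifford unitary can be implemented with $O(q^2/\log q)$ Hadamard, phase and CNOT gates [19]. Let $s=\lfloor\eta\sqrt{G\log n}\rfloor$ for a small constant $\eta>0$. For large $n$, we have $\sqrt n\le s\le n$. If $\eta$ is small enough, every basis in $\mathcal L_s$ then needs at most $G/2$ gates.

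Divide the other $n-s$ qubits into blocks of size $k=\lceil\log n\rceil$ and at most one smaller block. Let $\mathbb W$ consist of the products of block MUBs, as in Ref. [3]. This family covers $\mathcal P_{n-s}$ and has size at most

$$2\cdot2^{n-s}(1+2^{-k})^{n/k}=O(2^{n-s}).$$

Each member needs $O(nk/\log k)=o(n\log n)$ gates, which is at most $G/2$ for large $n$.

By Appendix B.2, every commuting set is covered by $O(2^{n-s})$ members of $\mathbb W\otimes\mathcal L_s$. Proposition 1 gives the sample complexity $O(2^{n-s}\tau)$, as required. ∎
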